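# Subsampling and Correlated Gaussian Noise Are Optimal for Task-Agnostic Smoothing against Clean-Label Poisoning in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies a learner against poisoning by randomizing its input. Existing work computes the certificates of particular randomizations and leaves open which one is best. We compare all mechanisms, including non-additive and data-dependent ones. We assume that labels are not corrupted, and that the task is placed at random in the input space, known to the learner but not to the mechanism.

Against unbounded feature corruptions, every mechanism on $N$ records from a finite domain $\Omega$ is matched by plain subsampling. For tasks with $K$ latent values, the subsampler has equally good hockey-stick bounds and simulates the mechanism on average over the task, with error parameter $4N(K/|\Omega|)^{1/3}$. Against $\ell_2$-bounded poisoning and test triggers, every mechanism is matched by Gaussian noise with a random covariance across records, provided the data carry some Gaussian noise and the dimension is polynomially large. In that regime we determine, up to constants, the largest poisoned fraction certifiable at fixed confidence for two-hypothesis tasks with bounded latent features. It can be quadratically larger than what subsampling with independent noise certifies.

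## 1 Introduction

An adversary who edits part of a training set can change the predictions of the model trained on it. Randomized smoothing defends against this without inspecting the learner. A mechanism randomizes the data, the learner runs on many randomized copies, and the runs vote. The vote is certified when poisoning cannot move the output distribution of the mechanism very far.

The quality of the defense therefore rests on the choice of mechanism. Rose and Oprea (2026) show how to certify combinations of subsampling and per-example noise against an adversary limited in both the number and the size of its edits. They leave open the structure of optimal schemes, and in particular the tradeoff between subsampling and noise. Many other mechanisms are possible. A mechanism could hash, quantize, cluster or mix records, and it could adapt its randomness to the data.

This paper asks: *among all ways to randomize a dataset without knowing the task, which ones preserve the most information for a given certificate?* Our approach is to study the posterior distribution of the dataset given the output of the mechanism. From this posterior we extract a much simpler mechanism, and prove that it is essentially as robust and as informative as the original.

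**Contributions.** All results concern fixed labels and a task hidden from the mechanism, as defined in Section 3.

- For unbounded feature corruptions on a large finite domain, every mechanism is matched by subsampling (Theorem 4.1).
- For $\ell_2$-bounded poisoning and backdoors, on noisy data of polynomially large dimension, every mechanism is matched by a mixture of Gaussian mechanisms (Theorem 4.2).
- In the second setting, we find the optimal certifiable poisoned fraction for two-hypothesis tasks with bounded latent features, at fixed confidence and up to constants (Theorem 5.1). One of two explicit mechanisms attains it.

The first two results lose no constant factor. Their errors are additive, and a single replacement mechanism serves all learners, all hockey-stick orders and all budgets in the stated range.

## 2 Background and related work

**Smoothing against poisoning.** Certified mechanisms include bagging (Jia et al., 2021), partitioning (Levine and Feizi, 2021), Gaussian noise (Weber et al., 2023) and bagging with discrete noise (Zhang et al., 2022). Rose and Oprea (2026) and Saxena et al. (2026) certify composite mechanisms through the divergence constraints of Dvijotham et al. (2020). Their tightness results concern the best certificate for a given mechanism. The lethal dose conjecture of Wang et al. (2022) concerns defenses that may be tailored to the task, and our results do not address it.

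**Optimal noise.** Yang et al. (2020) study the best additive noise for test-time robustness. In differential privacy, Ghosh et al. (2009) find a universally optimal mechanism for one counting query, and Nikolov and Tang (2023) study Gaussian optimality for unbiased mean estimation. The closest results to Theorem 4.2 are by Dong et al. (2021) and Wei et al. (2026). They show that Gaussian noise is asymptotically optimal within classes of additive noises, with utility measured by squared error.

**Posterior decompositions.** Splitting a distribution into fixed and spread-out coordinates is the idea behind presampling (Unruh, 2007; Göös et al., 2016; Coretti et al., 2018). Theorem 4.1 uses a variational version designed to preserve the certificate. Theorem 4.2 uses stochastic localization (Eldan, 2020) in the form given by El Alaoui and Montanari (2022). It is related to the Gaussian behavior of random projections (Diaconis and Freedman, 1984) and of random quantization error (Kipnis and Reeves, 2021).

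## 3 Problem statement and preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The letters $G$ and $W$, with or without decorations, denote matrices of independent standard Gaussians.

### 3.1 Learning setup

An input consists of $N$ records, namely $n$ training feature vectors and possibly a test point. Labels are fixed and public, and everything below may depend on them. A *mechanism* $\mathcal M$ is any Markov kernel from inputs to a standard Borel space. A *base learner* maps the output of $\mathcal M$ to a random label. Its *votes* at an input are the resulting label probabilities.

A mechanism that knows the task can run any learner itself. To isolate the role of smoothing, we give the learner a representation of the data that the mechanism does not know. A pretrained feature map is a typical example. We use two models.

**Definition 3.1 (Hidden partition).** Let $\Omega$ be a finite record space with $|\Omega|\ge N$, and let $z\in[K]^N$ be a latent dataset. Draw $x$ uniformly among $N$-tuples of distinct points of $\Omega$. Draw $f:\Omega\to[K]$ uniformly subject to $f(x_i)=z_i$ for all $i$. The mechanism receives $x$, and the learner knows $f$.

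Given $f$, the records are thus distinct random points of the cells named by $z$.

**Definition 3.2 (Hidden rotation).** Let $d\ge N$ and $s>0$, and let $Z\in\mathbb R^{N\times N}$ be a latent dataset. Draw $V$ uniformly among $d\times N$ matrices with orthonormal columns. The mechanism receives the rows of
$$X_{Z,V}=ZV^\top+sG,$$
and the learner knows $V$.

Every dataset has rank at most $N$. Definition 3.2 therefore describes an arbitrary dataset, randomly rotated and perturbed at scale $s$.

### 3.2 Threat model

An *unbounded* adversary controlling $I\subseteq[N]$ replaces the records in $I$ arbitrarily. An $\ell_2$ adversary with threat vector $\rho=(m,\varepsilon,\varepsilon_{\rm te})$ moves at most $m$ training records by at most $\varepsilon$ each, and moves the test point by at most $\varepsilon_{\rm te}$. This is the clean-label $\ell_2$ case of the model of Rose and Oprea (2026).

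### 3.3 Certified robustness

For $\beta>0$, the hockey-stick divergence is
$$D_\beta(\nu'\|\nu)=\sup_E\,[\nu'(E)-\beta\nu(E)]-(1-\beta)_+ .$$
It lies in $[0,\min(1,\beta)]$, obeys data processing, and satisfies $D_\beta(\nu'\|\nu)=\beta D_{1/\beta}(\nu\|\nu')$. The case $\beta=1$ is the total variation distance $\mathrm{TV}$. Moving both arguments by $\delta$ in total variation changes $D_\beta$ by at most $(1+\beta)\delta$.

**Definition 3.3 (Profile).** The profile $\tau_\beta(\mathcal M;\rho)$ is the supremum of $D_\beta(\mathcal M(X')\|\mathcal M(X))$ over all inputs $X$ and all corruptions $X'$ allowed by $\rho$. We define $\tau_\beta(\mathcal M;I)$ in the same way.

The profile determines the best input-independent certificate that can be computed from the two largest votes (Dvijotham et al., 2020). A smaller profile gives a better certificate.

## 4 Methodology

For each mechanism we construct a simple replacement and prove two things. Its profile is no larger, and its output suffices to simulate the original output. Any base learner can then be run on the simulation.

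### 4.1 Unbounded adversaries

Let $\Pi$ be a distribution on subsets of $[N]$. The subsampling mechanism $\mathcal S_\Pi$ draws $U\sim\Pi$ independently of the data and releases $(U,x_U)$. Its profile is $\min(1,\beta)\,\Pi(U\cap I\ne\emptyset)$.

**Theorem 4.1 (Optimality of subsampling).** *Let $\Omega$ be finite with $|\Omega|\ge N$, let $K\ge2$, and put $\delta=4N(K/|\Omega|)^{1/3}$. For every mechanism $\mathcal M$ on $\Omega^N$ there are a distribution $\Pi$ and a kernel $\mathrm{Sim}$ with the following properties.*

1. *For all $I\subseteq[N]$ and $\beta>0$,*
$$\tau_\beta(\mathcal S_\Pi;I)\le\tau_\beta(\mathcal M;I)+(1+\beta)\delta .$$
2. *For every $z\in[K]^N$, with $(f,x)$ as in Definition 3.1 and $U\sim\Pi$, the laws of $(f,\mathcal M(x))$ and $\mathrm{Sim}(U,z_U)$ are within $\delta$ in total variation.*

We prove Theorem 4.1 in Appendix A. A learner that knows $f$ can read $z_U$ from the subsample. Hence every base learner for $\mathcal M$ has a counterpart for $\mathcal S_\Pi$ whose votes, averaged over $(f,x)$, agree with it up to $\delta$.

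The domain need only be polynomially large in $N$ and $K$. For $784$ binary features, $N=60{,}001$ and $K\le2^{600}$, we have $\delta<2^{-43}$.

### 4.2 $\ell_2$ adversaries

Let $A$ be a random positive semidefinite $N\times N$ matrix, drawn independently of the data. The associated *Gaussian mechanism* is
$$\mathcal G_A(X)=(A,\;A^{1/2}X+W).$$
Its noise is isotropic across features and may be correlated across records. For a perturbation $\Delta$,
$$D_\beta\big(\mathcal G_A(X+\Delta)\,\|\,\mathcal G_A(X)\big)=\mathbb E_A\,D_\beta\big(\mathcal N(|A^{1/2}\Delta|,1)\,\|\,\mathcal N(0,1)\big).\tag{1}$$

**Concrete instantiations.** Independent noise of scale $\sigma$ has $A=\mathrm{Id}/\sigma^2$. Bagging followed by this noise, with the sampled indices released, has $A=\mathrm{diag}(k_i)/\sigma^2$, where $k_i$ counts the draws of record $i$. Releasing the mean record with noise of scale $\sigma$ has $A=\mathbf 1\mathbf 1^\top/(N\sigma)^2$.

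**Theorem 4.2 (Optimality of Gaussian mechanisms).** *There is a universal constant $c$ with the following property. For every $d\ge N$, $s>0$ and mechanism $\mathcal M$ on $\mathbb R^{N\times d}$, there are a Gaussian mechanism $\mathcal G_A$ and kernels $\mathrm{Sim}_V$ such that the following holds for every $R\ge s$, with*
$$\delta=\delta(R)=c\,N^2(R/s)^2\,d^{-1/18}.$$

1. *Let $O$ be a uniform $d\times d$ orthogonal matrix. For all $X$, all $|\Delta|\le R$ and all $\beta>0$,*
$$D_\beta\big(\mathcal G_A(X+\Delta)\|\mathcal G_A(X)\big)\le\mathbb E_{G,O}\,D_\beta\big(\mathcal M(sG+\Delta O)\|\mathcal M(sG)\big)+(1+\beta)\delta .$$
*In particular, $\tau_\beta(\mathcal G_A;\rho)\le\tau_\beta(\mathcal M;\rho)+(1+\beta)\delta$ whenever $m\varepsilon^2+\varepsilon_{\rm te}^2\le R^2$.*
2. *For all $|Z|\le R$, with both laws including the data noise $G$,*
$$\mathbb E_V\,\mathrm{TV}\big(\mathcal M(X_{Z,V}),\ \mathrm{Sim}_V(\mathcal G_A(X_{Z,V}))\big)\le\delta .$$

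**Core challenges.** The mechanism has no assumed symmetry, smoothness or product structure. We obtain structure by exchanging the roles of the data and the rotation. Planting a signal in the data along $V$ is nearly the same as feeding pure noise to the mechanism and tilting $V$ toward that noise. After a weak extra observation of the noise, the tilt can be replaced by its posterior mean. The dependence on $Z$ is then a Gaussian shift, and the Gram matrix of the posterior mean determines $A$. The proof is in Appendix B.

Part 2 averages over the data noise. For Lipschitz mechanisms, such as those that first add Gaussian noise, the votes also agree at the realized input.

**Corollary 4.3 (Agreement of votes).** *In Theorem 4.2, suppose that $\mathrm{TV}(\mathcal M(X),\mathcal M(X'))\le L|X-X'|$ for all $X,X'$. Fix a class and a base learner, which may depend on $V$. Let $\theta$ be its vote for that class under $\mathcal M$, and let $\theta'$ be its vote under $\mathrm{Sim}_V\circ\mathcal G_A$. Then for $|Z|\le R$,*
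$$\mathbb E_{V,G}\,|\theta(X_{Z,V})-\theta'(X_{Z,V})|\le 7N^2\delta+3NLs .$$

For fixed $N,R,L$ and $s=d^{-1/54}$, this bound and $\delta$ are both $O(d^{-1/54})$. Votes and profile are the two quantities that determine certified accuracy.

## 5 Evaluation of the tradeoff

Theorem 4.2 reduces mechanism design to the choice of $A$. We now make that choice for tasks with two hypotheses.

### 5.1 The optimal certifiable fraction

**Setup.** Take $N=n$, $s=1$ and a threat vector $(m,\varepsilon,0)$ with $m\le n$ and $\varepsilon>0$. Let $P_0\ne P_1$ be distributions on the ball of radius $b$ in $\mathbb R^p$, where $p\le n$. Under hypothesis $j$, the rows of $Z$ are independent draws from $P_j$, padded with zeros. Let $\nu_j$ be the law of the learner's view $(V,\mathcal M(X_{Z,V}))$. The prediction to be certified is $j$.

Write $\mathrm{Hel}^2(\nu,\nu')=1-\int\sqrt{d\nu\,d\nu'}$, and let $\mu$ be the distance between the means of $P_0$ and $P_1$. Define
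$$h^2(\sigma)=\mathrm{Hel}^2\big(P_0*\mathcal N(0,(1+\sigma^2)\mathrm{Id}),\ P_1*\mathcal N(0,(1+\sigma^2)\mathrm{Id})\big),$$
$$r_{\rm ind}=\sup_{\sigma\ge0}\;h^2(\sigma)\max\Big(1,\frac{\sigma^2}{\varepsilon^2}\Big),\qquad r_*=\max\Big(r_{\rm ind},\frac\mu\varepsilon\Big).$$

Call a mechanism *record-wise* if it releases a data-independent seed together with the outputs of channels that, given the seed, act independently on the individual records. Subsampling with any per-example noise is record-wise once the sampled indices are released. The joint convexity bound of Rose and Oprea (2026) certifies this index-released mechanism.

**Theorem 5.1 (Subsampling versus noise).** *In this setup, for every $\zeta\in(0,1/2)$ there is $C=C(b,p,\zeta)$ such that the following hold.*

1. *Suppose $m/n\le r_*/C$ and $n$ is large enough in terms of $P_0,P_1,\varepsilon,\zeta$. Then for every $d\ge n$ some mechanism has $\tau_1\le\zeta$ and $\mathrm{TV}(\nu_0,\nu_1)\ge1-\zeta$. If $m/n\le r_{\rm ind}/C$, bagging without replacement with independent Gaussian noise suffices. Otherwise the noisy mean suffices.*
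2. *Suppose $m/n\ge Cr_*$ and $d\ge C(n(1+\varepsilon))^{54}$. Then every mechanism satisfies*
$$D_\beta(\nu_1\|\nu_0)\le\tau_\beta+(1+\beta)\zeta\qquad\text{for all }\beta>0 .$$
3. *For record-wise mechanisms, part 2 holds with $r_{\rm ind}$ in place of $r_*$.*

We prove Theorem 5.1 in Appendix C.

**Findings.** Part 2 says that, up to slack $\zeta$, the average votes under the opposite hypothesis satisfy every constraint the certificate places on poisoned votes. The certificate then cannot tell poisoning from a change in the truth. Thus $r_*$ is the optimal certifiable fraction at fixed confidence, and $r_{\rm ind}$ is the optimum for record-wise mechanisms.

For two point masses at distance $\mu\le1$ and $\varepsilon=1$, we have $h^2(\sigma)\asymp\mu^2/(1+\sigma^2)$. Hence $r_{\rm ind}\asymp\mu^2$, while $r_*\asymp\mu$. Correlated noise is quadratically better here than every record-wise mechanism. When the means agree, $r_*=r_{\rm ind}$, and no mechanism beats bagging with Gaussian noise by more than a constant factor.

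**When does independent noise help?** Plain bagging certifies a fraction of order $h^2(0)$. Appendix C shows that
$$\max\big(h^2(0),\,h^2(1)/\varepsilon^2\big)\le r_{\rm ind}\le C(b,p)\,h^2(0)\max(1,\varepsilon^{-2}).\tag{2}$$
Independent noise therefore gains more than a constant factor only when the budget $\varepsilon$ is small compared with the noise already in the data.

### 5.2 Comparison with prior works

Wei et al. (2026, Lemma 3.1) bound the profile of spherical additive noise from below by that of a Gaussian scale mixture, asymptotically and without a rate. Already for $N=1$, Theorem 4.2 removes additivity, replaces squared error by simulation in the hidden-rotation model, and gives a polynomial rate. The case $N>1$ is needed to express poisoning budgets, subsampling and correlation between records.

Rose and Oprea (2026) observe experimentally that the benefit of a feature budget fades quickly as the budget grows. Inequality (2) has the same qualitative behavior, although their experiments lie outside our dimension regime.

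## 6 Conclusion

When labels are fixed and the task is hidden in a large enough space, the search for smoothing mechanisms can be restricted to two explicit families. Subsampling suffices for unbounded corruptions. On noisy data, Gaussian mechanisms with a random precision matrix suffice for $\ell_2$ corruptions. For the tasks of Section 5, correlation between records gains more than a constant factor only through the mean.

**Limitations and open questions.** The reductions are information-theoretic, and the simulators need not be efficient. The exponent $1/18$ is not optimized, and Theorem 4.2 says nothing when $n$ exceeds $d$. Theorem 5.1 does not cover vote margins that tend to zero. We compare input-independent certificates, so certificates that exploit a particular dataset may do better. A corresponding classification for label-corrupting adversaries remains open.

## A Proof of Theorem 4.1

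Put $\vartheta=\delta/4$ and $\lambda=(K|\Omega|^2)^{1/3}$, so that $KN^2/\lambda=\vartheta^2$ and $N\lambda/|\Omega|=\vartheta$. We may assume $\delta<1$, which implies $|\Omega|\ge2N$.

### A.1 Choosing the revealed records

Let $x$ be a uniform tuple of distinct points and let $Y\sim\mathcal M(x)$. Fix $Y$. Consider functions $a$ that are positive on the support of $\Pr(\cdot\mid Y)$ and zero elsewhere. For $S\subseteq[N]$, put
$$a_S(t)=\sum_{x:\,x_S=t}a(x),\qquad |a_S|^2=\sum_ta_S(t)^2 .$$
The function
$$a\mapsto\sum_x\Pr(x\mid Y)\log a(x)-\frac12\sum_S\lambda^{|S|}|a_S|^2$$
is strictly concave, and tends to $-\infty$ when any coordinate tends to $0$ or $\infty$. Let $a$ be its unique maximizer, which is measurable in $Y$. Stationarity gives
$$\Pr(x\mid Y)=a(x)\sum_S\lambda^{|S|}a_S(x_S).$$

Given any pair $(x,Y)$, draw $U=S$ with probability proportional to $\lambda^{|S|}a_S(x_S)$. This is well defined because the weight of $S=\emptyset$ is positive. Stationarity now yields
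$$\Pr(x,U=S\mid Y)=\lambda^{|S|}a(x)a_S(x_S),\qquad\Pr(U=S,x_S=t\mid Y)=\lambda^{|S|}a_S(t)^2 .\tag{3}$$
In particular, $\sum_S\lambda^{|S|}|a_S|^2=1$. Given $(Y,U=S,x_S)$, the law of $x$ is $a(x)/a_S(x_S)$ on the extensions of $x_S$. Let $\Pi$ be the marginal law of $U$.

### A.2 Simulation

The law of $(x,Y,U)$ does not involve $z$. Given $(U,z_U)$, the simulator draws $(Y,x_U)$ from its conditional law given $U$. It draws $f$ uniformly subject to $f(x_i)=z_i$ for $i\in U$, and outputs $(f,Y)$.

The true law differs only in constraining $f$ at the other records as well. Put $\chi_i(k)=K\mathbf 1\{k=z_i\}-1$. Given $(Y,U=S,x_S)$, the likelihood ratio $\Lambda$ of the true $f$ to the simulated $f$ satisfies
$$\Lambda(f)-1=\sum_{\emptyset\ne J\subseteq S^c}\ \sum_t\frac{a_{S\cup J}(x_S,t)}{a_S(x_S)}\prod_{i\in J}\chi_i(f(t_i)).$$
In every nonzero term the points $t_i$ are distinct and avoid $x_S$. Under the simulated law, the factors are therefore independent and centered, with second moment at most $K$. Terms with different point sets $\{t_i\}$ are orthogonal. A point set of size $j$ arises from at most $N^j$ pairs $(J,t)$. Cauchy–Schwarz within each such group gives
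$$\mathbb E_f(\Lambda-1)^2\le\sum_{\emptyset\ne J\subseteq S^c}(KN)^{|J|}\sum_t\frac{a_{S\cup J}(x_S,t)^2}{a_S(x_S)^2}.$$
Average over $(U,x_U)$ using (3). The denominators cancel, and grouping by $S'=S\cup J$ gives
$$\mathbb E[(\Lambda-1)^2\mid Y]\le\sum_{S'}\lambda^{|S'|}|a_{S'}|^2\Big[(1+KN/\lambda)^{|S'|}-1\Big]\le e^{\vartheta^2}-1 .$$
The total variation error is at most $\frac12(e^{\vartheta^2}-1)^{1/2}\le\delta$. This proves part 2.

### A.3 Certificate

Fix $I$ and put $\pi=\Pi(U\cap I\ne\emptyset)$. Obtain $x'$ from $x$ by redrawing $x_I$ from its conditional law given $x_{I^c}$. Consider the test that receives $(x,Y)$, draws $U$ by the rule above, and accepts if $U$ meets $I$. When $Y\sim\mathcal M(x)$, it accepts with probability $\pi$.

Now let $Y\sim\mathcal M(x')$. The acceptance probability is at most
$$\frac{\sum_{S\subseteq I^c}\sum_{\emptyset\ne J\subseteq I}\lambda^{|S|+|J|}a_{S\cup J}(x_S,x_J)}{\sum_{S\subseteq I^c}\lambda^{|S|}a_S(x_S)} .$$
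Given $x_{I^c}$, the tuple $x_I$ is independent of $Y$, and each value of $x_J$ has probability at most $(2/|\Omega|)^{|J|}$. Hence
$$\mathbb E[a_{S\cup J}(x_S,x_J)\mid Y,x_{I^c}]\le(2/|\Omega|)^{|J|}a_S(x_S).$$
The test thus accepts with probability at most $(1+2\lambda/|\Omega|)^N-1\le e^{2\vartheta}-1\le\delta$.

Averaging over $(x,x')$ gives $\tau_\beta(\mathcal M;I)\ge\pi-\beta\delta$ for $\beta\ge1$. For $\beta<1$, the symmetry of the threat model gives $\tau_\beta=\beta\tau_{1/\beta}\ge\beta\pi-\delta$. This proves part 1. ∎

## B Proof of Theorem 4.2

By rescaling, assume $s=1$, so $R\ge1$. Put $\kappa=d^{-1/18}$ and $\Gamma=G/\sqrt d$. The symbol $\lesssim$ hides universal constants, and *negligible* means $\lesssim N^2R^2\kappa$. Each new occurrence of $W$ is independent of what precedes it. We use four standard facts.

- **(F1)** $\mathrm{TV}(a+\sigma W,a'+\sigma W)\le|a-a'|/(2\sigma)$. We also apply this conditionally, with random $a,a'$.
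- **(F2)** If $\nu$ has a smooth positive density $\Lambda$ with respect to a standard Gaussian measure $\gamma$, then $\mathrm{TV}(\nu,\gamma)\le\mathbb E_\nu|\nabla\log\Lambda|$. This follows from $\int|\Lambda-1|\,d\gamma\le\sqrt{\pi/2}\int|\nabla\Lambda|\,d\gamma$ (Pisier, 1986).
- **(F3)** $\|C^{1/2}-C'^{1/2}\|\le\|C-C'\|^{1/2}$ for positive semidefinite $C,C'$.
- **(F4)** $\mathbb E(\Gamma\Gamma^\top-\mathrm{Id})^2=\frac{N+1}{d}\,\mathrm{Id}$.

### B.1 Constructing the Gaussian mechanism

Extend the mechanism by a weak observation of its input:
$$\mathcal M^+(X)=(Y,\ t,\ \sqrt t\,X+W),\qquad Y\sim\mathcal M(X),\quad t\sim\mathrm{Unif}[0,\kappa^2].$$
Call the law of $F\sim\mathcal M^+(G)$ the *null law*. Fix an everywhere defined version of $B=\mathbb E[\Gamma\mid F]$. Let $H$ be $B$ with its singular values clipped at $1$, and define
$$Q=HH^\top,\qquad A=Q^2(Q-Q^2+\kappa^2\mathrm{Id})^{-1},\qquad \bar Q=A(\mathrm{Id}+A)^{-1}=Q^2(Q+\kappa^2\mathrm{Id})^{-1}.$$
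The mechanism $\mathcal G_A$ draws $A$ under the null law. Note that $0\preceq Q\preceq\mathrm{Id}$ and $0\preceq Q-\bar Q\preceq\kappa^2\mathrm{Id}$. Also, $A$ determines $Q$, since $q\mapsto q^2/(q+\kappa^2)$ is strictly increasing.

Put $E_1=\Gamma H^\top-Q$ and $E_2=\Gamma\Gamma^\top-\mathrm{Id}$. Let $\Xi_0$ be an independent standard Gaussian $d\times N$ matrix.

**Lemma B.1 (Localization).** *Under the null law,*
$$\mathbb E|B-H|^2\le\mathbb E|E_2|^2\le2N^2/d,\qquad\mathbb E|E_1|\le3N\kappa^4 .$$
*For $|Z|\le R$, the total variation distance between $(F,\Xi_0+\Gamma^\top Z)$ and $(F,\Xi_0+H^\top Z)$ is negligible.*

*Proof.* The quantity $|B-H|$ is the distance from $B$ to the operator-norm unit ball. This distance is a convex function, and its value at $\Gamma$ is at most $|E_2|$. Jensen's inequality and (F4) give the first claim.

Let $\Sigma_t$ be the $Nd\times Nd$ covariance of $G$ given $(Y,\sqrt tG+W)$, and put $e(t)=\mathbb E\operatorname{tr}\Sigma_t\le Nd$. We use the identity $e'(t)=-\mathbb E|\Sigma_t|^2$ (El Alaoui and Montanari, 2022, Eq. (2.25) of the arXiv version), applied conditionally on $Y$. Averaging over $t$ gives $\mathbb E|\Sigma_t|^2\le Nd/\kappa^2$. Since $|\mathrm{Id}_N\otimes H^\top H|\le N$,
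$$\mathbb E|(\Gamma-B)H^\top|^2=\frac1d\,\mathbb E\operatorname{tr}\big(\Sigma_t(\mathrm{Id}_N\otimes H^\top H)\big)\le\frac Nd\,\mathbb E|\Sigma_t|\le N^{3/2}\kappa^8 .$$
The decomposition $E_1=(\Gamma-B)H^\top+(B-H)H^\top$ gives the second claim.

For the last claim, put $\Theta=(\Gamma-B)^\top Z$ and $h=R^2/d$. Given $F$, the law of $\Xi_0+\Theta$ has a density $\Lambda$ with respect to $\gamma$, and
$$\nabla\log\Lambda(w)=\mathbb E[\Theta\mid F,\ \Xi_0+\Theta=w].$$
Because $\|Z\|\le R$, the observation $\Xi_0+\Theta$ can be generated from $F$ and $\sqrt h\,G+W$. The latter observation raises the precision with which $G$ is seen from $t$ to $t+h$. Therefore
$$\mathbb E|\nabla\log\Lambda|^2\le h\,\mathbb E_t[e(t)-e(t+h)]\le\frac{h^2Nd}{\kappa^2}=R^4N\kappa^{16}.$$
By (F2), replacing $\Gamma$ by $B$ has negligible cost. By (F1) and the first claim, so does replacing $B$ by $H$. ∎

### B.2 Exchanging the data and the rotation

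Let $\Xi$ be a standard Gaussian $d\times N$ matrix. Write $\Xi=\sqrt d\,VJ$ with $J=(\Xi^\top\Xi/d)^{1/2}$. Then $V$ is uniform and independent of $J$. Since $(J-\mathrm{Id})^2\preceq(J^2-\mathrm{Id})^2$, fact (F4) gives
$$\mathbb E|Z(J-\mathrm{Id})|\lesssim R\sqrt N\kappa^9\qquad\text{for }|Z|\le R.\tag{4}$$

**Lemma B.2 (Exchange).** *For $|Z|\le R$, the total variation distance between $(G+ZV^\top,\Xi)$ and $(G,\Xi_0+\Gamma^\top Z)$ is negligible.*

*Proof.* By (F1) and (4), we may replace the first pair by $(X,\Xi)$ with $X=G+Z\Xi^\top/\sqrt d$. The cross terms of the two Gaussian densities agree, so their log ratio is $(|X^\top Z|^2-|Z\Xi^\top|^2)/(2d)$. Its mean under the first law is $|Z^\top Z|^2/(2d)\le R^4/(2d)$. Pinsker's inequality finishes the proof. ∎

### B.3 Certificate

Write $\Delta=Z_1V_0^\top$, where $V_0$ has $N$ orthonormal columns. Then $\Delta O$ has the law of $Z_1V^\top$. For $Z\in\{0,Z_1\}$, give an observer $(G,\Xi,Y)$ with $Y\sim\mathcal M(G+ZV^\top)$. The divergence between the observer's two views is the expectation on the right side of part 1.

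Without knowing $Z$, the observer forms $F=(Y,t,\sqrt tG+W)$, computes $H$ and $Q$, and outputs $(Q,S)$, where
$$S=H\Xi-QG\Xi/\sqrt d+\kappa W .$$
We claim that, up to negligible total variation, $Q$ has its null law and
$$S=QZ+(Q-Q^2+\kappa^2\mathrm{Id})^{1/2}W.\tag{5}$$
Given $Q$, whitening (5) produces $A^{1/2}Z+W$. Data processing and (1) then give the first inequality in part 1. The statement about profiles follows because $\Delta O$ and $\Delta$ have the same row norms.

To prove the claim, put $X=G+ZV^\top$. By (F1), replacing $\sqrt tG$ by $\sqrt tX$ in $F$ costs at most $\kappa R$. Next,
$$S=(H-QX/\sqrt d)\,\Xi+QZJ+\kappa W,$$
and replacing $ZJ$ by $Z$ has negligible cost by (4). For the given $Z$, the output is now a randomized function of $(X,\Xi)$. By Lemma B.2 we may assume that $F\sim\mathcal M^+(G)$ and
$$S=QZ+(H-Q\Gamma)\Xi_0+(E_1^\top-QE_2)Z+\kappa W .$$
Given $(G,F)$, the second term has the law of $C^{1/2}W'$, where
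$$C=(H-Q\Gamma)(H-Q\Gamma)^\top=Q-Q^2-E_1^\top Q-QE_1+QE_2Q .$$
Delete the third term of $S$ and replace $C$ by $Q-Q^2$. By (F1), (F3) and Lemma B.1, this costs at most
$$\frac1{2\kappa}\Big(R\,\mathbb E(|E_1|+|E_2|)+N\big(\mathbb E(2|E_1|+|E_2|)\big)^{1/2}\Big)\lesssim RN^{3/2}\kappa .$$
What remains is (5). This proves part 1.

### B.4 Simulation

By Lemmas B.2 and B.1, the law of $(\Xi,\mathcal M^+(X_{Z,V}))$ is negligibly far from the *ideal law*, in which $F$ has the null law and $\Xi=\Xi_0+H^\top Z$. We find a sufficient statistic for $Z$ in the ideal model and show that it is nearly independent of $\Xi$. The simulator can then use the learner's own $V$.

Round the entries of $Q+2\kappa^2\mathrm{Id}$ to the nearest multiples of $\kappa^2/N$, and call the result $\hat Q$. Then
$$\kappa^2\mathrm{Id}\preceq\hat Q-Q\preceq3\kappa^2\mathrm{Id},$$
and $\hat Q$ takes at most $(9N/\kappa^2)^{N^2}$ values. Extend the ideal model by
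$$\Xi'=W+(\hat Q-Q)^{1/2}Z,\qquad T=H\Xi+(\hat Q-Q)^{1/2}\Xi' .$$
Given $F$, the statistic $T$ has the law of $\hat QZ+\hat Q^{1/2}W$. The likelihood ratio of $(F,\Xi,\Xi')$ under $Z$ against $Z=0$ is $\exp(\langle Z,T\rangle-\langle Z,\hat QZ\rangle/2)$. Hence the conditional law of $(F,\Xi)$ given $(\hat Q,T)$ does not depend on $Z$. Let $\nu$ denote the conditional law of $F$ given $(\Xi,\hat Q,T)$.

**Lemma B.3 (Decoupling).** *Under the ideal law with $|Z|\le R$, the law of $(\Xi,\hat Q,T)$ is negligibly far from $\gamma\otimes\mathrm{Law}(\hat Q,T)$.*

*Proof.* Let $\varphi_C$ be the density of $C^{1/2}W$. Computing at $Z=0$, the density of $\Xi$ given $(\hat Q,T)$ with respect to $\gamma$ is
$$\Lambda(\xi)=\mathbb E\big[\varphi_{\hat Q-Q}(T-H\xi)\mid\hat Q\big]\big/\varphi_{\hat Q}(T),$$
where the expectation is over $F$ with $T$ held fixed. Thus
$$\nabla\log\Lambda=\mathbb E_\nu[H^\top u],\qquad u=(\hat Q-Q)^{-1}(T-H\Xi)=(\hat Q-Q)^{-1/2}\Xi' .$$
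Under $Z$ we have $\mathbb E|u|^2\le R^2+N^2/\kappa^2$.

Fix $a\in\mathbb R^{d\times N}$ with $|a|=1$, and let $\sigma_j$ be its singular values. Since $|Ha|\le|Ba|$, Jensen's inequality under the null law gives
$$\mathbb E\,e^{d|Ha|^2/4}\le\mathbb E\,e^{|Ga|^2/4}=\prod_j(1-\sigma_j^2/2)^{-N/2}\le2^{N/2}.$$
Let $k$ be the relative entropy of $\nu$ with respect to the null law. The variational formula for relative entropy gives $\mathbb E_\nu|Ha|^2\le4(k+N)/d$. Applying Cauchy–Schwarz to $\mathbb E_\nu\langle Ha,u\rangle$ and maximizing over $a$, we get
$$|\nabla\log\Lambda|^2\le\frac{4(k+N)}d\,\mathbb E_\nu|u|^2 .$$

Now $\mathbb Ek$ is the mutual information between $F$ and $(\Xi,\hat Q,T)$. It is at most the entropy of $\hat Q$ plus
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\Xi,T\mid F)\,\big\|\,\gamma\otimes\mathrm{Law}(T\mid\hat Q)\big)=\mathbb E\Big[\frac N2\log\frac{\det\hat Q}{\det(\hat Q-Q)}+\frac{|H^\top Z|^2}2\Big].$$
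Hence $\mathbb Ek\lesssim N^2R^2\log(2d)$. Another application of Cauchy–Schwarz gives
$$\mathbb E|\nabla\log\Lambda|\lesssim N^2R^2\kappa^8\sqrt{\log(2d)},$$
which is negligible. Fact (F2) completes the proof. ∎

We can now define $\mathrm{Sim}_V$. It receives $(A,A^{1/2}X+W)$, recovers $\hat Q$ from $A$, and computes
$$S'=(\mathrm{Id}+A)^{-1/2}(A^{1/2}X+W)V .$$
It sets $T=\hat Q^{1/2}S'$, draws an independent $J$, and sets $\Xi=\sqrt d\,VJ$. Finally it draws $F\sim\nu$ and outputs the component $Y$.

When $X=X_{Z,V}$, the law of $S'$ given $(A,V)$ is that of
$$\bar Q^{1/2}Z+W .\tag{6}$$
By (F3), $\|\bar Q^{1/2}-\hat Q^{1/2}\|\le2\kappa$. The simulator's $(\Xi,\hat Q,T)$ is therefore within $\kappa R$ of the product law in Lemma B.3. Its $(\Xi,F)$ is negligibly far from the ideal law, and hence from the true law. The same holds for $(V,Y)$. Since $V$ is uniform under both laws, their distance is the expectation in part 2. ∎

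### B.5 Proof of Corollary 4.3

Part 2 gives $\mathbb E_V|\mathbb E_G\theta-\mathbb E_G\theta'|\le\delta$. The vote $\theta$ is $L$-Lipschitz, so the Gaussian Poincaré inequality gives $\mathbb E|\theta-\mathbb E_G\theta|\le Ls$.

The vote $\theta'$ depends on $X$ only through $XVV^\top$. Redrawing $G$ changes this matrix by $\Delta=s(G'-G)VV^\top$, and $\mathbb E|\Delta|^2=2N^2s^2$. By part 1 with $\beta=1$, the vote changes by at most $L|\Delta|+2(1+|\Delta|^2/s^2)\,\delta(s)$. Hence
$$\mathbb E|\theta'-\mathbb E_G\theta'|\le\sqrt2NLs+6N^2\delta .$$
Adding the three bounds proves the corollary. ∎

## C Proof of Theorem 5.1

Here $\lesssim$ hides constants that depend only on $b$ and $p$. For $q\in(0,1]$, let $g(q)$ be the squared Hellinger distance between the laws of $\sqrt q\,z+w$ under $z\sim P_0$ and $z\sim P_1$, where $w$ is standard Gaussian. Then $g$ is nondecreasing and $h^2(\sigma)=g(1/(1+\sigma^2))$. Let $\mathrm{He}_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^p$, and write $|\alpha|$ for the degree.

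### C.1 Information in a correlated observation

For $0\preceq Q\preceq\mathrm{Id}$ with diagonal entries $q_i$, let $\mathcal H(Q)$ be the squared Hellinger distance between the laws of $Y=Q^{1/2}Z+W$ under the two hypotheses. The padding columns play no role, so we take $Z\in\mathbb R^{n\times p}$.

**Lemma C.1.** $\mathcal H(Q)\le4\sum_{i:\,q_i>0}g(q_i)/q_i$.

*Proof.* For $t\in(0,1)$, let the rows have law $P_t=(1-t)P_0+tP_1$, and put $\varrho=d(P_1-P_0)/dP_t$. The score of $Y$ with respect to $t$ is $\mathbb E[\sum_i\varrho(Z_i)\mid Y]$. Rows with $q_i=0$ contribute nothing, and we omit them.

Put $w_i=(Q^{1/2}W)_i/\sqrt{q_i}$ and $u_i=\sqrt{q_i}Z_i+w_i$. Then
$$\sqrt{q_i}\,u_i=(Q^{1/2}Y)_i-\sum_{k\ne i}Q_{ik}Z_k .$$
By Bayes' rule, the law of $Z_i$ given $Y$ and the other rows equals its law given $u_i$. With $\psi_i(u_i)=\mathbb E[\varrho(Z_i)\mid u_i]$, the score is therefore $\mathbb E[\sum_i\psi_i(u_i)\mid Y]$. The Fisher information $\mathcal I_t$ is at most $\mathbb E(\sum_i\psi_i(u_i))^2$.

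The $w_i$ are standard Gaussian vectors with correlation matrix $C_{ik}=Q_{ik}/\sqrt{q_iq_k}$, and $C\preceq\mathrm{diag}(1/q_i)$. By the Schur product theorem, the same bound holds for every positive integer entrywise power of $C$. Expand $\psi_i(u_i)=\sum_\alpha c_{i\alpha}(Z_i)\mathrm{He}_\alpha(w_i)$. The variables $c_{i0}(Z_i)$ are independent and centered, so
$$\mathcal I_t\le\sum_i\mathbb Ec_{i0}^2+\sum_{\alpha\ne0}\mathbb E\sum_{i,k}c_{i\alpha}c_{k\alpha}C_{ik}^{|\alpha|}\le\sum_i\frac{\mathbb E\psi_i(u_i)^2}{q_i}.$$
If $p_t$ is the density of $u_i$, then
$$\mathbb E\psi_i^2=\int\frac{(p_1-p_0)^2}{p_t}\le\frac{4g(q_i)}{\min(t,1-t)} .$$
Finally, $\sqrt{2\mathcal H(Q)}\le\frac12\int_0^1\sqrt{\mathcal I_t}\,dt$, because the right side is the length of the path of square-root densities in $L^2$. Evaluating the integral proves the lemma. ∎

The next lemma uses the standard Hermite comparison of Gaussian mixtures (see Wu and Yang, 2020).

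**Lemma C.2.** *We have $\mu^2\lesssim g(1/2)$. If $\mu=0$, then $g(q)\lesssim q^2g(1/2)$ for $q\le1/2$.*

*Proof.* Let $p_0,p_1$ be the two densities at $q=1/2$, and put $c_\alpha=\int\mathrm{He}_\alpha\,(p_1-p_0)$. By Cauchy–Schwarz,
$$c_\alpha^2\le4g(1/2)\int\mathrm{He}_\alpha^2\,(p_0+p_1).$$
The terms of degree one give the first claim.

For the second, translate the common mean to zero. By monotonicity we may assume $q\le1/8$. By Jensen's inequality, the two densities at level $q$ with respect to $\gamma$ are at least $e^{-2qb^2}$. Their difference has Hermite coefficients $(2q)^{|\alpha|/2}c_\alpha$, which vanish for $|\alpha|\le1$. Thus
$$g(q)\lesssim\sum_{|\alpha|\ge2}(2q)^{|\alpha|}c_\alpha^2\lesssim q^2g(1/2)\int\sum_\alpha4^{-|\alpha|}\mathrm{He}_\alpha^2\,(p_0+p_1).$$
By Mehler's formula the last sum equals $(16/15)^{p/2}e^{|x|^2/5}$, so the integral is $\lesssim1$. ∎

**Lemma C.3.** *Let $A\succeq0$, $\bar Q=A(\mathrm{Id}+A)^{-1}$, $a_i=\min(1,\varepsilon^2A_{ii})$ and $\omega=\mathbf 1^\top\bar Q\mathbf 1$. Then*
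$$\mathcal H(\bar Q)\lesssim r_{\rm ind}\sum_ia_i+\mu^2\omega,\qquad\mu^2\operatorname{tr}\bar Q\lesssim r_{\rm ind}\sum_ia_i,\qquad\mu^2\lesssim r_{\rm ind}.$$

*Proof.* Put $q_i=\bar Q_{ii}$. Concavity gives $q_i\le A_{ii}/(1+A_{ii})$. Taking $\sigma=1$ and $\sigma^2=1/A_{ii}$ in the definition of $r_{\rm ind}$ gives, for $q_i>0$,
$$q_i\,g(1/2)\le r_{\rm ind}\,a_i,\qquad g(q_i)\le r_{\rm ind}\,a_i .\tag{7}$$
The second and third claims follow from (7), Lemma C.2 and $g(1/2)\le r_{\rm ind}$.

Let $P_1'$ be the translate of $P_1$ with the mean of $P_0$, and define $\tilde g$ from $(P_0,P_1')$ as $g$ was defined from $(P_0,P_1)$. By joint convexity, the translation moves the law of $Y$ by at most $\mu^2\omega/8$ in squared Hellinger distance. Likewise $|\sqrt{\tilde g(q)}-\sqrt{g(q)}|\le\mu\sqrt{q/8}$.

Lemma C.2, applied with radius $3b$, now gives $\tilde g(q)\lesssim g(q)$ for $q\ge1/2$ and $\tilde g(q)\lesssim q^2g(1/2)$ for $q\le1/2$. By (7), $\tilde g(q_i)/q_i\lesssim r_{\rm ind}a_i$ in both ranges. Lemma C.1 for $(P_0,P_1')$ and the triangle inequality prove the first claim. ∎

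The same estimates give $g(q)\lesssim q\,g(1/2)$ for $q\le1/2$. Hence $\sigma^2h^2(\sigma)\lesssim h^2(0)$ for all $\sigma$, which is the upper bound in (2). The lower bound follows by taking $\sigma=0$ and $\sigma=1$.

### C.2 Achievability

Suppose $m/n\le r_{\rm ind}/C$. Choose $\sigma$ attaining at least half of the supremum that defines $r_{\rm ind}$. Sample $k=\lceil\log(1/\zeta)/h^2(\sigma)\rceil$ records without replacement and add noise of scale $\sigma$. Projecting onto $V$ shows that
$$\mathrm{TV}(\nu_0,\nu_1)\ge1-(1-h^2(\sigma))^k\ge1-\zeta .$$
If the bag contains $\ell$ corrupted records, its law moves by at most $(\ell\min(1,\varepsilon^2/\sigma^2))^{1/2}$ in total variation. Since $\mathbb E\ell\le km/n$, we get $\tau_1^2\le2(1+\log(1/\zeta))/C$. This is at most $\zeta^2$ for large $C$.

Otherwise $m/n\le\mu/(C\varepsilon)$. Release the mean record with noise of scale $\sigma=\mu\sqrt\zeta/4$. For large $n$, its projection onto the direction of the mean difference has variance at most $2\sigma^2$. By Chebyshev's inequality, thresholding at the midpoint errs with probability at most $\zeta/2$ under each hypothesis. Poisoning moves the mean by at most $m\varepsilon/n$, so $\tau_1\le2/(C\sqrt\zeta)\le\zeta$ for large $C$. This proves part 1.

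### C.3 Converse

Put $\xi=\zeta/10$. Apply Theorem 4.2 with $R=\sqrt n\max(1,b,\varepsilon)$. For large $C$, the assumption on $d$ gives $\delta\le\xi$.

Call $A$ *informative* if $\mathcal H(\bar Q)\ge\xi^2$, and let $\pi$ be the probability of this event. The simulator depends on $Z$ only through (6). Since $\mathrm{TV}\le\sqrt2\,\mathrm{Hel}$, part 2 of Theorem 4.2 gives
$$D_\beta(\nu_1\|\nu_0)\le\min(1,\beta)\,\pi+3(1+\beta)\xi .\tag{8}$$

Let $I$ be a uniform $m$-subset of $[n]$, independent of $A$. Choose $\Delta$ with
$$\Delta\Delta^\top=\tfrac12\varepsilon^2\big(\mathrm{diag}(\mathbf 1_I)+\mathbf 1_I\mathbf 1_I^\top\big).$$
This is an admissible attack, and
$$|A^{1/2}\Delta|^2=\tfrac12\varepsilon^2\Big(\sum_{i\in I}A_{ii}+\mathbf 1_I^\top A\mathbf 1_I\Big).$$
We claim that for large $C$ and every informative $A$, we have $|A^{1/2}\Delta|\ge1/\xi$ with probability at least $1-\xi$. Recall that $\sum_{i\in I}v_i$ has variance at most $(m/n)|v|^2$ for any vector $v$. By Lemma C.3, one of two cases holds.

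**Case 1: $r_{\rm ind}\sum_ia_i\gtrsim\xi^2$.** The sum $\sum_{i\in I}a_i$ has mean $\gtrsim C\xi^2$, and its variance is at most its mean. It is at most $2|A^{1/2}\Delta|^2$, so Chebyshev's inequality proves the claim.

**Case 2: $\mu^2\omega\gtrsim\xi^2$.** Put $v=\bar Q\mathbf 1/\sqrt\omega$. Then $|v|\le1$ and $A\succeq\bar Q\succeq vv^\top$. The sum $\varepsilon\sum_{i\in I}v_i$ has mean $\varepsilon(m/n)\sqrt\omega\gtrsim C\xi$. The ratio of its variance to its squared mean is at most
$$\frac n{m\omega}\lesssim\frac{\mu^2}{C\xi^2r_{\rm ind}}\lesssim\frac1{C\xi^2}.$$
Its square is at most $2|A^{1/2}\Delta|^2$, so Chebyshev's inequality again proves the claim.

Thresholding at $r/2$ shows that $D_\beta(\mathcal N(r,1)\|\mathcal N(0,1))\ge\min(1,\beta)-(1+\beta)/r$. Averaging (1) over $I$ and applying part 1 of Theorem 4.2 gives
$$\tau_\beta(\mathcal M;\rho)\ge\min(1,\beta)\,\pi-3(1+\beta)\xi .\tag{9}$$
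Inequalities (8) and (9) prove part 2.

### C.4 Record-wise mechanisms

For a record-wise mechanism, the rows of $G$ are conditionally independent given $F$. Hence $(BB^\top)_{ik}=\mathbb E[(\Gamma\Gamma^\top)_{ik}\mid F]$ for $i\ne k$, and this entry has expected absolute value at most $d^{-1/2}$. Since $\bar Q\preceq Q\preceq BB^\top$,
$$\omega\le|B|^2+\sum_{i\ne k}|(BB^\top)_{ik}|\le2\operatorname{tr}\bar Q+2n\kappa^2+2|B-H|^2+\sum_{i\ne k}|(BB^\top)_{ik}| .$$
Lemma B.1 gives $\mathbb E(\omega-2\operatorname{tr}\bar Q)_+\lesssim n^2\kappa^2\le C^{-1/9}$. The first two bounds of Lemma C.3, together with $\mu\le2b$, give
$$\mathcal H(\bar Q)\lesssim r_{\rm ind}\sum_ia_i+(\omega-2\operatorname{tr}\bar Q)_+ .$$
By Markov's inequality, for large $C$ every informative $A$ outside an event of probability $\xi$ falls in Case 1. That case uses only $m/n\ge Cr_{\rm ind}$. Thus (9) holds with $4$ in place of $3$, and together with (8) this proves part 3. ∎
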